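# A Short Proof of the Spectral Gap Estimates for Noisy Low-Dimensional Data Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the finite sample estimates of Little, Jung and Maggioni for the eigenvalue gaps of the covariance of $n$ points that lie on a $k$-dimensional subspace of $\mathbb{R}^D$ and are observed with Gaussian noise. The original proof perturbs the covariance matrix, and has to control the correlations between data and noise. We first rotate the samples so that the data occupy a $k\times k$ corner of the data matrix. The rest of the matrix is pure noise and produces no cross terms, so Weyl's inequalities bound the tangential gaps and the noise gaps at once. The resulting estimates are stronger than the original ones and have explicit constants.

## 1. Introduction

The dimension of a point cloud concentrated near a subspace is usually read off from its covariance, by looking for a large gap between consecutive eigenvalues. Multiscale SVD (Little, Jung, and Maggioni 2009), which we cite as LJM, applies this test in balls of many radii in order to estimate the dimension of a manifold. To justify the test one must show that noise preserves the $k$-th gap and opens no comparable gap elsewhere.

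When the number of samples and the ambient dimension tend to infinity, precise answers are available (see e.g. (Johnstone 2001), (Paul 2007), (Benaych-Georges and Nadakuditi 2012)). The main result of LJM, their Proposition 33, is a finite sample answer. Its proof passes from the clean covariance to the noisy one through three perturbations. The last of these inserts off-diagonal blocks, and is analyzed on an event where the tangential and normal spectra are separated. The proof uses five norm estimates, two of which concern products of matrices and are drawn from (Vershynin 2011). The analysis is extended to curved sets in (Little 2011) and (Little, Maggioni, and Rosasco 2017).

The proof below has no off-diagonal perturbation and needs no bound on the norm of a product. Its ingredients are classical. The rotation is the reduction of a noncentral Wishart matrix to canonical form (Anderson 1946). The closest earlier idea is that of (Stewart 1979), who splits a perturbation along the column space of the unperturbed matrix and observes that the orthogonal part adds to the *squared* singular values. Our only lemma is this observation, used once for rows and once for columns. Noise is also split along both singular subspaces in (Cai and Zhang 2018), for the study of singular vectors, and other finite sample bounds for Gaussian perturbations are in (O'Rourke, Vu, and Wang 2018). Our contribution is to show that this device gives the gap estimates of LJM, in a sharper form.

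## 2. Dimensionality Estimation from Gaps

Let $1\le k\le n$, $d=D-k\ge1$ and $\sigma>0$. The points lie in the span of the first $k$ coordinate vectors, and these coordinates form the rows of $X\in\mathrm{Mat}(n,k)$. The noise $N=[N_1|N_2]$, with $N_1\in\mathrm{Mat}(n,k)$ and $N_2\in\mathrm{Mat}(n,d)$, has i.i.d. $\mathcal N(0,\sigma^2)$ entries. We observe
$$\tilde X=[\tilde X_1|N_2],\qquad \tilde X_1=X+N_1 .$$
The matrix $X$ is fixed and arbitrary. Random samples are covered in Section 3.

We write $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of a matrix $M$, continued by zeros, and $\|M\|=s_1(M)$. The eigenvalues of the clean and noisy covariances are $\lambda_i=s_i(X)^2/n$ and $\tilde\lambda_i=s_i(\tilde X)^2/n$. Let $\sigma_{\max}=\sqrt{\lambda_1}$.

**Definition.** For $1\le i\le D$ the gaps are $\Delta_i=\lambda_i-\lambda_{i+1}$ and $\tilde\Delta_i=\tilde\lambda_i-\tilde\lambda_{i+1}$. The separation event is $\Omega_1=\{s_k(\tilde X_1)\ge\|N_2\|\}$.

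Put $R=(c_1\sigma_{\max}+c_2\sigma)\,\sigma\,(\sqrt{k/n}+\sqrt{d/n})$, where $c_1,c_2$ are universal constants. Proposition 33 of LJM states that, "conditioned on $\Omega_1$",
$$\mathbb E[\tilde\Delta_i]\le\Delta_i+8c_1\sigma_{\max}\sigma\sqrt{k/n}+\sigma^2(1+\sqrt{k/n})^2+R,\qquad i<k,\tag{1}$$
$$\mathbb E[\tilde\Delta_k]\ge\lambda_k-4c_1\sigma_{\max}\sigma\sqrt{k/n}-\sigma^2(1+\sqrt{d/n})^2,\tag{2}$$
$$\mathbb E[\tilde\Delta_i]\le R+4\sigma\sqrt{d/n},\qquad k<i<D,\tag{3}$$
$$\mathbb E[\tilde\Delta_D]\sim\sigma^2(1+\sqrt{d/n})^2.\tag{4}$$
It adds that there are corresponding deviation inequalities, and that separation is likely when
$$\lambda_k>8c_1\sigma_{\max}\sigma\sqrt{k/n}+\sigma^2(1+\sqrt{d/n})^2.\tag{5}$$
(The printed text assigns small probability to $\Omega_1$; its complement is meant.)

Two points of this statement must be made precise. First, (4) needs enough samples, since $\tilde\Delta_D=0$ when $n<D$. We give two-sided bounds for every $n$, which imply (4) up to constants when $n\ge10D$, and with ratio tending to $1$ when $D/n\to0$.

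Second, the proof in LJM bounds the gaps on $\Omega_1$ and then takes unconditional means of the bounds. The quantity it estimates in (1)–(3) is therefore $\mathbb E[\tilde\Delta_i1_{\Omega_1}]$, and we prove this version with no further hypothesis. We also prove the version with $\mathbb E[\tilde\Delta_i\mid\Omega_1]$ provided that $\Omega_1$ is not too rare, in particular under (5). The following example, which is not used in the proofs, shows that some such proviso is necessary.

### 2.1 Example: two points on a line, with noise

Take $k=1$, $n=2$, $\sigma=1$, keep $X$ bounded, and let $d\to\infty$. For large $d$, the independent events $\|N_1\|\ge1.2\sqrt d$ and $\|N_2\|\le1.1\sqrt d$ together imply $\Omega_1$. Their probabilities are $e^{-0.72d}$ and $1-o(1)$, so $\mathbb P(\Omega_1)\ge e^{-d}$.

Let $h_j$ be the distance from the $j$-th row of $N_2$ to the line spanned by the other row. Then $h_j^2$ has law $\chi^2_{d-1}$, and
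$$\tilde\Delta_2\ge\tfrac12s_2(N_2)^2\ge\tfrac14\min(h_1^2,h_2^2).$$
The Chernoff bound $\mathbb P(\chi_m^2\le\epsilon m)\le(e\epsilon)^{m/2}$, with $\epsilon=e^{-5}$, gives $\tilde\Delta_2\ge e^{-5}(d-1)/4$ outside an event of probability at most $2e^{-2(d-1)}=o(\mathbb P(\Omega_1))$. Hence $\mathbb E[\tilde\Delta_2\mid\Omega_1]$ grows at least linearly in $d$, while the right side of (3) is $O(\sqrt d)$.

## 3. Analysis

From linear algebra we use Weyl's inequalities (Horn and Johnson 2013, Sections 4.3 and 7.3):

- Adding a symmetric matrix $E$ to a symmetric matrix changes its $j$-th eigenvalue by an amount between the least and the greatest eigenvalue of $E$. In particular, deleting rows or columns of a matrix does not increase $s_j$.
- For rectangular matrices, $|s_j(M+E)-s_j(M)|\le\|E\|$.

From probability we use the following standard facts; see (Davidson and Szarek 2001, Theorem II.13) and (Boucheron, Lugosi, and Massart 2013, Theorems 3.20 and 5.6).

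**Theorem 3.1.** *Let $G\in\mathrm{Mat}(m,r)$ have i.i.d. standard Gaussian entries. Then*
$$\sqrt m-\sqrt r\le\mathbb E\,s_r(G)\le\mathbb E\|G\|\le\sqrt m+\sqrt r .$$
*If $f$ is $L$-Lipschitz for the Euclidean norm of the entries, then $\mathrm{Var}f(G)\le L^2$, and $\mathbb P(f(G)\ge\mathbb Ef(G)+t)\le e^{-t^2/(2L^2)}$ for $t\ge0$.*

Singular values are $1$-Lipschitz. So, with $a_+=\max(a,0)$,
$$\mathbb E\|G\|^2\le(\sqrt m+\sqrt r)^2+1,\qquad\mathbb E\,s_r(G)^2\ge(\sqrt m-\sqrt r)_+^2.\tag{6}$$

The proof rests on one deterministic lemma. It shows that the large block of noise below the corner affects a gap only through the *width* of its spectrum. Write $\delta_i(M)=s_i(M)^2-s_{i+1}(M)^2$. The lemma and the proposition after it are proved in the Appendix.

**Lemma 3.2.** *Let $M$ have $p$ columns. Suppose that its first $k$ rows are $[S+A\,|\,B]$, with $S,A\in\mathrm{Mat}(k,k)$, and that its other rows form the matrix $H$. Then for $i<p$,*
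$$|\delta_i(M)-\delta_i(S)|\le4s_i(S)\|A\|+\rho,\qquad\rho:=\|A\|^2+\|B\|^2+s_1(H)^2-s_p(H)^2 .$$

**Proposition 3.3.** *In the model of Section 2,*
$$\mathbb E|\tilde\Delta_i-\Delta_i|\le8\sigma\sqrt{\lambda_ik/n}+13\sigma^2\sqrt{D/n},\qquad i<D,\ i\ne n,\tag{7}$$
$$\mathbb E[\tilde\Delta_k1_{\Omega_1}]\ge\lambda_k-4\sigma\sqrt{\lambda_kk/n}-\sigma^2(1+\sqrt{d/n})^2,\tag{8}$$
$$\mathbb E[\tilde\Delta_n1_{\Omega_1}]\le(\sigma_{\max}+2\sigma)\,\sigma\sqrt{d/n},\qquad\text{if }k<n<D,\tag{9}$$
$$\sigma\big(\sqrt{1-k/n}-\sqrt{D/n}\big)\le\mathbb E[\tilde\Delta_D^{1/2}]\le\big(\mathbb E[\tilde\Delta_D]\big)^{1/2}\le\sigma.\tag{10}$$
*If (5) holds with some $c_1\ge1$, then $\mathbb P(\Omega_1^c)\le e^{-(2c_1-1)^2k}$.*

*Moreover, let $\theta\ge0$ and $\nu=\sigma(1+\sqrt{d/n}+\theta)$. With probability at least $1-6e^{-n\theta^2/2}$ the following hold simultaneously, for the same ranges of indices:*
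$$\begin{gathered}
|\tilde\Delta_i-\Delta_i|\le4\sigma\sqrt{\lambda_i}\,(2\sqrt{k/n}+\theta)+10\sigma^2(1+\theta)(\sqrt{D/n}+\theta),\\
\tilde\Delta_k\ge\lambda_k-2\sigma\sqrt{\lambda_k}\,(2\sqrt{k/n}+\theta)-\nu^2,\\
\tilde\Delta_n1_{\Omega_1}\le(\sigma_{\max}+2\sigma+\theta\sigma)\,\nu,\\
\sigma\big(\sqrt{1-k/n}-\sqrt{D/n}-\theta\big)\le\tilde\Delta_D^{1/2}\le\nu .
\end{gathered}\tag{11}$$

We now compare this with the statement in Section 2.

**(a) The estimates of LJM follow, with $c_1=1$ and $c_2=13$.** We have $\sqrt{\lambda_i}\le\sigma_{\max}$, $\sqrt D\le\sqrt k+\sqrt d$, and $\lambda_i=0$ for $i>k$. Hence (7) gives (1), (8) gives (2), and (7) together with (9) gives (3). We do not use the last term of (3), where $\sigma$ is presumably a misprint for $\sigma^2$. The bounds (10) give (4) in the sense described above. The right sides of (1)–(3) are affine in $\Delta_i$, $\lambda_k$ and $\sigma_{\max}$. For random $X$ independent of $N$, we may therefore average over $X$, which replaces these quantities by their means.

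**(b) Conditional expectations.** Since $\mathbb E[\tilde\Delta_k\mid\Omega_1]\ge\mathbb E[\tilde\Delta_k1_{\Omega_1}]$, the conditional form of (2) always holds. Suppose that $\mathbb P(\Omega_1)\ge1/2$, as is the case under (5). Conditioning then at most doubles the mean of a nonnegative variable, so (7) and (9) give the conditional forms of (1) and (3) with $c_1=2$, $c_2=26$. Also $\mathrm{Var}(\tilde\Delta_D^{1/2})\le\sigma^2/n$, so $(\mathbb E[\tilde\Delta_D\mid\Omega_1])^{1/2}$ is within $\sigma\sqrt{2/n}$ of $\mathbb E[\tilde\Delta_D^{1/2}]$. Thus (10) gives the conditional form of (4).

For (1) and (3), with larger universal constants, even $\mathbb P(\Omega_1)\ge e^{-\min(n,D)}$ suffices. Indeed, by integrating the tail bound, the least $\theta$ for which (11) holds satisfies
$$\mathbb E[\theta^2\mid\Omega_1]\le\tfrac2n\big(1+\log(6/\mathbb P(\Omega_1))\big)\le8\min(1,D/n),$$
and it remains to take conditional means in (11).

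**(c) What is gained.** The term $\sigma_{\max}\sigma\sqrt{d/n}$ in $R$, which comes from the off-diagonal block $\tilde X_1^TN_2$, is absent from (7). For $i>k$ the bound (7) does not depend on the data at all. It is also two-sided and does not involve $\Omega_1$. That event is needed for a single gap, the $n$-th, where the spectrum drops to zero for lack of samples.

## 4. Conclusion

Once the data are rotated into a corner, the gap estimates for a noisy subspace reduce to Weyl's inequalities and the extreme singular values of blocks of pure noise. The rotation uses the invariance of Gaussian noise, which is the standing assumption of Proposition 33 in LJM. We have not treated other noise distributions, or the effect of curvature.

## 5. Appendix

*Proof of Lemma 3.2.* Let $K=S+A$ and $T=[K|B]$. Then
$$M^TM=T^TT+H^TH,\qquad TT^T=KK^T+BB^T .$$
By Weyl's inequalities, for $j\le p$,
$$\begin{aligned}
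s_p(H)^2&\le s_j(M)^2-s_j(T)^2\le s_1(H)^2,\\
0&\le s_j(T)^2-s_j(K)^2\le\|B\|^2,\\
-2s_j(S)\|A\|&\le s_j(K)^2-s_j(S)^2\le2s_j(S)\|A\|+\|A\|^2 .
\end{aligned}$$
(For $j>k$ the last two differences vanish.) Adding the three lines shows that the numbers $s_j(M)^2-s_j(S)^2$, for $j=i$ and $j=i+1$, lie in a common interval of length $4s_i(S)\|A\|+\rho$. Their difference is $\delta_i(M)-\delta_i(S)$. □

*Proof of Proposition 3.3.* By scaling, let $\sigma=1$. Write $x_i=s_i(X)$, $y_i=s_i(\tilde X)$ and $b=\sqrt n+\sqrt d$. Multiplying $X$ and $N$ on the left by a fixed orthogonal matrix changes neither the law of $N$ nor the singular values of $X,\tilde X,\tilde X_1,N_2$. We may therefore assume that $X$ vanishes below its top $k\times k$ block $S$. The upper left corner of $\tilde X$ is then $S+A$ with $A$ standard Gaussian, and all other entries are pure noise.

*Inequality (7).* For $i>n$ both gaps vanish, so let $i<p:=\min(n,D)$, and put $q=\max(n,D)$. Apply Lemma 3.2 to $\tilde X$ if $n\ge D$, and to $\tilde X^T$ otherwise. The blocks $B$ and $H$ are standard Gaussian, of sizes $k\times(p-k)$ and $(q-k)\times p$. We have $\mathbb E\|A\|\le2\sqrt k$, $(\sqrt k+\sqrt{p-k})^2\le2p$, and
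$$(v+w)^2-(v-w)_+^2\le4w\max(v,w)\qquad(v,w\ge0).\tag{12}$$
By (6), and (12) with $v=\sqrt{q-k}$ and $w=\sqrt p$,
$$n\,\mathbb E|\tilde\Delta_i-\Delta_i|\le8x_i\sqrt k+(4k+1)+(2p+1)+(4\sqrt{pq}+1)\le8x_i\sqrt k+13\sqrt{nD}.$$

*Inequality (8).* Passing to submatrices, and comparing $\tilde X$ with the matrix $[\tilde X_1|0]$ of rank at most $k$, we get
$$y_k\ge s_k(\tilde X_1)\ge s_k(S+A)\ge x_k-\|A\|,\qquad y_{k+1}\le\|N_2\|.\tag{13}$$
Hence $n\tilde\Delta_k1_{\Omega_1}\ge s_k(\tilde X_1)^2-\|N_2\|^2$ everywhere, the right side being negative off $\Omega_1$. We may assume $x_k\ge2\sqrt k$, since otherwise the right side of (8) is negative. By Jensen's inequality and (6),
$$n\,\mathbb E[\tilde\Delta_k1_{\Omega_1}]\ge(x_k-2\sqrt k)^2-b^2-1\ge x_k^2-4x_k\sqrt k-b^2 .$$

*Inequality (9).* Given $\tilde X_1$, choose a unit vector $u\in\mathbb R^n$ orthogonal to its $k$ columns. Then $y_n\le\|\tilde X^Tu\|=\|N_2^Tu\|$, and on $\Omega_1$ this is at most $\|\tilde X_1\|$. So $n\tilde\Delta_n1_{\Omega_1}\le\|\tilde X_1\|\,\|N_2^Tu\|$. Given $\tilde X_1$, the vector $N_2^Tu$ is standard Gaussian in $\mathbb R^d$. The mean is therefore at most $\sqrt d\,\mathbb E\|\tilde X_1\|\le\sqrt d\,(x_1+2\sqrt n)$.

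*Inequality (10).* For $n<D$ this is trivial, as $y_D=0$. For $n\ge D$ we have $y_D\ge s_D(H)$, which has mean at least $\sqrt{n-k}-\sqrt D$. Also $y_D^2$ is at most the squared length of the last column of $\tilde X$, which has mean $n$.

*The event $\Omega_1$.* Condition (5) gives $x_k^2-b^2>8c_1x_k\sqrt k$, hence $x_k>b+4c_1\sqrt k$. Off $\Omega_1$, (13) gives $\|A\|+\|N_2\|>x_k$. The left side is a $\sqrt2$-Lipschitz function of $N$ with mean at most $b+2\sqrt k$. Theorem 3.1 with $t=(4c_1-2)\sqrt k$ gives the claim.

*Inequalities (11).* Let $t=\theta\sqrt n$ and $w=\sqrt p+t$. By Theorem 3.1, each of the following six bounds fails with probability at most $e^{-t^2/2}$:
$$\begin{gathered}
\|A\|\le2\sqrt k+t,\qquad\|B\|\le\sqrt{2p}+t,\qquad\|N_1\|\le2\sqrt n+t,\qquad\|N_2\|\le b+t,\\
s_1(H)\le\sqrt{q-k}+w,\qquad s_p(H)\ge\sqrt{q-k}-w .
\end{gathered}$$
Suppose that all six hold. By (12),
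$$\rho\le6w^2+4w(\sqrt q+t)\le10(\sqrt n+t)(\sqrt D+t),$$
and Lemma 3.2 gives the first line of (11). By (13) we have $n\tilde\Delta_k\ge x_k^2-2x_k\|A\|-\|N_2\|^2$ and, for $n>k$, $y_n^21_{\Omega_1}\le(x_1+\|N_1\|)\|N_2\|$. These give the second and third lines. The last line is trivial for $n<D$, and for $n\ge D$ it follows from $s_D(H)\le y_D\le\|N_2\|$. □
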